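# Exact orders of convergence and divergence of the infeasible central path in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Full-Newton step infeasible interior-point methods for semidefinite optimization follow the centers of a family of perturbed problems, indexed by a parameter $\nu\downarrow0$. The ordinary central path is a special case. We determine the possible asymptotic orders of this path for matrices of order $n\ge2$, without assuming strict feasibility or strict complementarity. If optimal solutions with zero duality gap exist, the eigenvalues of the primal center have orders $\nu^{a_1},\dots,\nu^{a_n}$. A list of exponents occurs if and only if each exponent other than $0$ and $1$ is the midpoint of two distinct exponents in the list. The path is analytic in $\nu^{1/\rho}$, where $\rho$ is the least common denominator of the exponents, and the possible values of $\rho$ are exactly $1,2,\dots,2^{n-2}$. Hence the worst-case distance to the limit point has order exactly $\nu^{2^{2-n}}$. If no such optimal solutions exist and neither problem is strongly infeasible, then the path and the smallest $\nu$-solution both grow like $\nu^{-\alpha}$. We find all values of $\alpha$ that occur. The extreme ones are $2^{1-n}$ and $2^{n-1}$.

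**Keywords** Semidefinite optimization · Infeasible interior-point method · Central path · Strict complementarity · Mediated set

**Mathematics Subject Classifications** 90C22 · 90C51 · 14P10

## 1 Introduction

Interior-point methods for semidefinite optimization (SDO) generate points near a curve, and in the end they behave as that curve does. For feasible methods the curve is the central path. Infeasible methods use the centers of perturbed problems whose residuals decrease in proportion to the barrier parameter. This curve underlies the full-Newton step algorithm of Roos [19] and its extension to SDO by Mansouri and Roos [13]. We call it the infeasible central path.

Under strict complementarity both curves are well understood. The distance to the limit is of the order of the barrier parameter [12], and the curves are analytic at the limit point [7, 17]. Unlike linear optimization, however, SDO does not guarantee strict complementarity. Without it the central path is not analytic at its limit [6]. It still converges, but not necessarily to the analytic center of the optimal set [8]. Da Cruz Neto, Ferreira and Monteiro [4] analyzed a class in which the degenerate eigenvalues have order $\sqrt\mu$, where $\mu$ is the barrier parameter. Sremac, Woerdeman and Wolkowicz [20] related the rates at which eigenvalues vanish to the singularity degree. Sturm's error bounds [21] control the distance to the optimal set, but not the distance to the limit point.

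The best general bounds that we know of are due to Basu and Mohammad-Nezhad. They concern strictly feasible problems with $m$ constraints and matrices of order $n$. In [1] the distance from the central path to its limit is shown to be $O(\mu^{1/\gamma})$ with $\gamma=2^{O(m+n^2)}$. In [2] the *ramification index*, which is the least $\rho$ such that the path is analytic in $\mu^{1/\rho}$, is bounded by $2^{O(m^2+n^2m+n^4)}$. Examples of Sturm's type give the lower bound $2^{n-2}$ for both numbers. The ramification index also matters for algorithms. A recent superlinear convergence theorem for weighted paths requires a predictor whose order is at least this index [14].

Less is known when there is no optimal pair with zero duality gap. The analysis in [13] assumes such a pair with eigenvalues at most $\zeta$. If the algorithm fails, it is suggested there to increase $\zeta$, but not by how much. Approximate solutions of weakly infeasible problems were studied in [11], and the limiting objective values of perturbed problems in [22].

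In this paper we determine the possible orders in both situations, for every $n\ge2$.

Suppose first that an optimal pair with zero gap exists. We show that a fixed change of basis, followed by scaling with rational powers of the parameter, turns the path into an analytic curve with a positive definite limit. We characterize the lists of powers that occur. It follows that the ramification index is at most $2^{n-2}$ and that every positive integer up to this bound occurs. The worst-case convergence exponent is exactly $2^{2-n}$ (Theorem 5.6).

Suppose next that no such pair exists and that neither problem is strongly infeasible. We show that the smallest $\varepsilon$-solution has size of order $\varepsilon^{-\alpha}$, and we list all possible $\alpha$ (Theorem 6.4). This gives the order of the value of $\zeta$ that is needed. All these statements are asymptotic, with constants that depend on the data.

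The key observation is that the inner product of a primal center and a dual center with proportional parameters can be computed in two ways. A normal form makes its scaled limit a sum of powers of the ratio of the parameters. Orthogonality leaves only two of these powers in the first situation, and four in the second. The resulting cancellations force the exponents to be midpoints of one another.

Several ingredients come from elsewhere. Sets with this midpoint property are Reznick's mediated sets [18], and the facts about them in Section 3.3 are essentially known [15, 18, 23]. Similar relations occur, as inequalities, in the growth estimates of Pataki and Touzov [16]. Our normal form is an analogue of Levelt's filtration for regular singular differential equations [10]. Rescaling followed by the implicit function theorem is the method of [4, 7, 17], where the scaling exponents are known in advance. The auxiliary curve of Section 6 imitates the central path of the self-dual embedding [9].

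Sections 2 and 3 contain notation and tools, and Section 4 contains the normal form. Sections 5 and 6 treat the two situations. Section 7 has some concluding remarks.

## 2 Notations

$\mathbf S^n$ is the space of real symmetric matrices of order $n\ge2$, with inner product $A\bullet B=\mathbf{Tr}(AB)$, Frobenius norm $\|\cdot\|$ and Löwner order $\succeq$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For a diagonal matrix $H$ and $s>0$ we put $s^H=\operatorname{diag}(s^{H_{ii}})$.

Asymptotic notation refers to a parameter that decreases to zero, with the data and the starting point fixed. For positive scalars or positive definite matrices, $X\asymp X'$ means $K^{-1}X'\preceq X\preceq KX'$ for some constant $K$.

We use three standard facts.

- If $X\succeq0$ and $X'\succ0$, then $X\preceq(X\bullet X'^{-1})X'$.
- The functions $s\mapsto s^c$ on $(0,\infty)$, for distinct real $c$, are linearly independent.
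- A semialgebraic function of $t>0$ is given near zero by a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/N}$ (see [3]). In particular, if it is bounded then it has a limit.

## 3 Preliminaries

### 3.1 The SDO problem

Let $C,A_1,\dots,A_m\in\mathbf S^n$, with the $A_i$ linearly independent, and let $b\in\mathbf R^m$. We consider

$$
\begin{aligned}
(P)\qquad&\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\\
(D)\qquad&\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.
\end{aligned}
$$

As in [13], $\mathcal F^*$ is the set of feasible triples with $X\bullet S=0$. An *$\varepsilon$-solution* is a triple with $X,S\succeq0$ for which $X\bullet S$ and the norms of both residuals are at most $\varepsilon$. We usually omit $y$.

Let $\mathcal L$ be the orthogonal complement of the span of the $A_i$. The equations of $(P)$ and $(D)$ say that $X\in\bar X+\mathcal L$ and $S\in\bar S+\mathcal L^\perp$, where $\bar X$ and $\bar S$ are any solutions of these equations. The pair is *asymptotically feasible* if both affine spaces have distance zero from the positive semidefinite cone, that is, if neither problem is strongly infeasible. Otherwise there are no $\varepsilon$-solutions for small $\varepsilon$.

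If $X\in X_1+\mathcal L$ and $S\in S_1+\mathcal L^\perp$, then

$$X\bullet S=X\bullet S_1+X_1\bullet S-X_1\bullet S_1.\tag{1}$$

We say that $(X,S)$ has *shift* $(U,V)$ if $X\in\bar X+U+\mathcal L$ and $S\in\bar S+V+\mathcal L^\perp$. An $\varepsilon$-solution has a shift of norm $O(\varepsilon)$. If $(X',S')$ has shift $(U',V')$, then $X-X'-(U-U')$ is orthogonal to $S-S'-(V-V')$. Therefore

$$
\begin{aligned}
X\bullet S'+X'\bullet S={}&X\bullet S+X'\bullet S'-(X-X')\bullet(V-V')\\
&-(U-U')\bullet(S-S')+(U-U')\bullet(V-V').
\end{aligned}\tag{2}
$$

### 3.2 The infeasible central path

Choose $X^0,S^0\succ0$ with $X^0S^0=\mu^0I$. For $0<\nu\le1$ the perturbed problems of [13] have the affine constraints

$$X\in\bar X_\nu+\mathcal L,\qquad S\in\bar S_\nu+\mathcal L^\perp,\tag{3}$$

where $\bar X_\nu=(1-\nu)\bar X+\nu X^0$ and $\bar S_\nu=(1-\nu)\bar S+\nu S^0$. If the pair is asymptotically feasible, then both spaces in (3) contain positive definite matrices. Hence (3) has a unique positive definite solution with $XS=\nu\mu^0I$ (see [5]). We denote it by $(X(\nu),S(\nu))$ and call this semialgebraic curve *the path*. If $X^0$ and $S^0$ are feasible, it is the ordinary central path with $\mu=\nu\mu^0$.

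Consider the substitution

$$X\mapsto(X^0)^{-1/2}X(X^0)^{-1/2},\qquad S\mapsto(X^0)^{1/2}S(X^0)^{1/2}/\mu^0.$$

It changes eigenvalues and residuals by bounded factors only. In the proofs we therefore take $X^0=S^0=I$ and $\mu^0=1$.

### 3.3 Mediated sets

Let $E\subset\mathbf R$ be finite, with at least two points. Its smallest and largest points are its *endpoints*, and the others are its *interior points*. The set is *mediated* if each interior point is the midpoint of two distinct points of $E$.

**Lemma 3.1** (Cf. [18, 23]) *Let $J$ and $B$ be disjoint finite sets of real numbers, with $|J|=k$. Suppose that each $c\in J$ is the midpoint of two distinct points $c',c''\in J\cup B$. Then there are an integer $1\le d\le2^k$, integers $\pi_{ce}\ge0$ and numbers $w_{cf}\ge0$ such that for every $c\in J$ and every function $h$ on $J\cup B$,*

$$\frac1d\sum_{e\in B}\pi_{ce}h_e-h_c=\sum_{f\in J}w_{cf}\,(h_{f'}+h_{f''}-2h_f).\tag{4}$$

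*In particular, $\sum_e\pi_{ce}=d$ and $\sum_e\pi_{ce}\,e=dc$.*

*Proof* We may assume $k\ge1$. The vector with entries $h_{f'}+h_{f''}-2h_f$ equals $Q'h_B-(2I-Q)h_J$, where $Q$ and $Q'$ are $0/1$ matrices. The matrix $Q/2$ describes the random walk on $J$ that moves from $f$ to $f'$ or $f''$ with equal probabilities and stops in $B$. Always moving to the larger point leads to $B$ within $k$ steps. So $Q/2$ has spectral radius less than one. Consequently $W=(2I-Q)^{-1}$ is entrywise nonnegative, and the integer

$$d=\det(2I-Q)=2^k\exp\Big(-\sum_{j\ge1}\frac{\mathbf{Tr}\big((Q/2)^j\big)}j\Big)$$

lies between $1$ and $2^k$. The matrix $\pi=dWQ'$ is nonnegative and integral, and (4) holds with $w=W$. For the last assertions take $h_e=1$ and $h_e=e$. □

Thus the points of a mediated set with endpoints $0,1$ and $k$ interior points have a common denominator that is at most $2^k$. The next lemma is a converse.

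**Lemma 3.2** (Cf. [15, 23]) *Let $0<p<q\le2^l$ be integers. Then $c=p/q$ belongs to a mediated set with endpoints $0,1$ and at most $l$ interior points.*

*Proof* Give the points $0,1,c$ the weights $q-p$, $p$, $2^l-q$. The total weight is $2^l$ and the weighted mean is $c$. Repeat the following step $l$ times.

If some weight is odd, then exactly two are, say $w_1\le w_2$, at the points $x_1,x_2$. In that case replace $x_1$ by $(x_1+x_2)/2$, replace the two weights by $2w_1$ and $w_2-w_1$, and record the midpoint if $x_1\ne x_2$. All weights are now even, and we halve them.

The mean is preserved and the final total weight is one. So the normalized weight distribution ends up concentrated at $c$, which it was not initially. This distribution changes only when a midpoint is recorded, and that midpoint receives positive weight. Hence the last recorded midpoint is $c$. The recorded points together with $0$ and $1$ form the required set. □

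## 4 A normal form

A semialgebraic curve of positive definite matrices need not be comparable to a diagonal curve in any fixed basis. The following lemma gives a sufficient condition.

**Lemma 4.1** *Let $X(t)\succ0$ be semialgebraic for small $t>0$. Suppose that $X(st)\bullet X(t)^{-1}$ is bounded as $t\downarrow0$, for every fixed $s>0$. Then there are an orthogonal matrix $G$ and rational numbers $a_1\le\dots\le a_n$ such that, with $H=\frac12\operatorname{diag}(a_1,\dots,a_n)$, the limit*

$$M=\lim_{t\downarrow0}\,t^{-H}G^TX(t)G\,t^{-H}\tag{5}$$

*exists and is positive definite. In particular, $\lambda_i(X(t))\asymp t^{a_i}$.*

*Proof* The matrix $F(t)=X(t)^{1/2}$ is semialgebraic. For $v\ne0$ the Puiseux series $F(t)v$ has a rational order. The sets

$$\mathcal V_a=\{v:\ F(t)v=O(t^{a/2})\}$$

are nested subspaces. Choose an orthonormal basis $g_1,\dots,g_n$, with $F(t)g_i$ of order $a_i/2$ and $a_1\le\dots\le a_n$, such that each $\mathcal V_a$ is spanned by the $g_i$ with $a_i\ge a$. Put

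$$f_i=\lim_{t\downarrow0}t^{-a_i/2}F(t)g_i.$$

For each $a$, the vectors $f_i$ with $a_i=a$ are linearly independent. Otherwise a nontrivial combination of the corresponding $g_i$ would lie in the span of the $g_j$ with $a_j>a$.

We claim that all the $f_i$ are independent. Let $\sum_ic_if_i=0$ and put $v(t)=\sum_ic_it^{-a_i/2}g_i$. Then $F(t)v(t)\to0$. By hypothesis $X(st)\preceq K_sX(t)$ for some $K_s$ and small $t$, so also $F(st)v(t)\to0$. The latter limit can be computed directly, which gives

$$\sum_ic_i\,s^{a_i/2}f_i=0\qquad\text{for all }s>0.$$

Distinct powers of $s$ are independent, so $\sum_{a_i=a}c_if_i=0$ for each $a$. Hence all $c_i$ vanish.

With $G=[g_1\ \cdots\ g_n]$, the limit (5) is the Gram matrix of the $f_i$, and so it is positive definite. Thus $G^TX(t)G\asymp t^{2H}$, and the min-max principle gives the orders of the eigenvalues. □

We call $a_1,\dots,a_n$ the *exponents* of the curve and write $E$ for the set of their values. From (5) we obtain

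$$\phi(s):=\lim_{t\downarrow0}X(st)\bullet X(t)^{-1}=\mathbf{Tr}\big(s^HMs^HM^{-1}\big)=\sum_c\phi_c\,s^c,\tag{6}$$

where

$$\phi_c=\sum_{a_i+a_j=2c}M_{ij}\,(M^{-1})_{ij}.$$

**Lemma 4.2** *Suppose that $\phi_c<0$, or that $c\in E$ and $\phi_c=0$. Then $c$ is the midpoint of two distinct points of $E$.*

*Proof* If it is not, then only pairs with $a_i=a_j=c$ contribute to $\phi_c$. For $c\notin E$ this gives $\phi_c=0$. For $c\in E$ it makes $\phi_c$ the inner product of a principal submatrix of $M$ and the corresponding submatrix of $M^{-1}$. Both are positive definite, so $\phi_c>0$. Either conclusion contradicts the hypothesis. □

## 5 An analysis of the path when $\mathcal F^*$ is nonempty

In Sections 5.1 and 5.2 we fix $(X^*,y^*,S^*)\in\mathcal F^*$ and take $\bar X=X^*$, $\bar S=S^*$.

### 5.1 The exponents

**Lemma 5.1** *The path is bounded, and Lemma 4.1 applies to $X(\nu)$. The set $E$ is $\{0\}$, or $\{1\}$, or a mediated set with endpoints $0$ and $1$.*

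*Proof* By (1), (3) and $X^*\bullet S^*=0$,

$$
\begin{aligned}
X(\nu')\bullet S(\nu)={}&(1-\nu)\,X(\nu')\bullet S^*+(1-\nu')\,X^*\bullet S(\nu)+\nu\,\mathbf{Tr}X(\nu')+\nu'\,\mathbf{Tr}S(\nu)\\
&-\nu(1-\nu')\,\mathbf{Tr}X^*-\nu'(1-\nu)\,\mathbf{Tr}S^*-n\nu\nu'.
\end{aligned}\tag{7}
$$

For $\nu'=\nu$ the left side is $n\nu$, and (7) is the identity behind Lemma 5.15 of [13]. It shows that the four nonnegative functions

$$\frac{X(\nu)\bullet S^*}\nu,\qquad\frac{X^*\bullet S(\nu)}\nu,\qquad\mathbf{Tr}X(\nu),\qquad\mathbf{Tr}S(\nu)$$

are bounded as $\nu\downarrow0$. Being semialgebraic, they have limits $\ell_1,\dots,\ell_4$.

Now put $\nu'=s\nu$ in (7) and divide by $\nu$. Since $S(\nu)/\nu=X(\nu)^{-1}$, we get

$$\lim_{\nu\downarrow0}X(s\nu)\bullet X(\nu)^{-1}=(\ell_2+\ell_3-\mathbf{Tr}X^*)+s\,(\ell_1+\ell_4-\mathbf{Tr}S^*).$$

So Lemma 4.1 applies, and comparison with (6) gives $\phi_c=0$ for $c\notin\{0,1\}$. By Lemma 4.2, every point of $E\setminus\{0,1\}$ is the midpoint of two distinct points of $E$. The smallest and largest points of $E$ are not such midpoints, so they belong to $\{0,1\}$. □

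The path therefore converges, and its limit $(X(0),S(0))$ is optimal with zero gap. Next we show that the exponents belong to the problem and not to the starting point.

**Lemma 5.2** *For each $K>0$ there is a $K'$ such that, for small $\varepsilon$, every $\varepsilon$-solution with $\|X\|+\|S\|\le K$ satisfies*

$$X\preceq K'X(\varepsilon),\qquad S\preceq K'S(\varepsilon).$$

*If also $\lambda_n(XS)\ge\varepsilon/K$, then $X\asymp X(\varepsilon)$ and $S\asymp S(\varepsilon)$.*

*Proof* Apply (2) with $(X',S')=(X(\varepsilon),S(\varepsilon))$. All matrices are bounded and all shifts are $O(\varepsilon)$. So the nonnegative numbers $X\bullet S(\varepsilon)$ and $X(\varepsilon)\bullet S$ are $O(\varepsilon)$. Equivalently, $X\bullet X(\varepsilon)^{-1}$ and $S\bullet S(\varepsilon)^{-1}$ are bounded, which proves the first claim. Under the additional hypothesis,

$$X\succeq\frac\varepsilon KS^{-1}\succeq\frac{\varepsilon}{KK'}S(\varepsilon)^{-1}=\frac1{KK'}X(\varepsilon),$$

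and likewise for $S$. □

The lemma applies to the path from any other starting point, with $\varepsilon$ a constant multiple of $\nu$. It also applies to the iterates of the algorithm in [13], under the hypothesis on $\zeta$ made there. All of these have the same exponents.

Applied to an optimal pair, the lemma shows that $X(0)$ and $S(0)$ have maximal ranks among optimal solutions. These ranks are the numbers of exponents equal to $0$ and to $1$, respectively.

### 5.2 Analyticity

Let $\rho$ be the least common denominator of the exponents.

**Lemma 5.3** *There is a function $Y$, analytic at $0$ and with $Y(0)=M$, such that for small $\nu$*

$$X(\nu)=G\,\nu^H\,Y\big(\nu^{1/(2\rho)}\big)\,\nu^H\,G^T.\tag{8}$$

*Moreover, $X(u^\rho)$ and $S(u^\rho)$ extend analytically to $u=0$.*

*Proof* After an orthogonal change of basis we may take $G=I$. For real $t\ne0$, of either sign, put $\nu=t^{2\rho}$ and $T=\operatorname{diag}(t^{\rho a_i})$. Let $\Pi(t)$ be the orthogonal projector of $\mathbf S^n$ onto $T^{-1}\mathcal LT^{-1}$. The orthogonal complement of this space is $T\mathcal L^\perp T$. Define

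$$\beta(t)=(\mathrm{Id}-\Pi(t))\big(T^{-1}\bar X_\nu T^{-1}\big),\qquad\gamma(t)=\Pi(t)\big(\nu^{-1}T\bar S_\nu T\big).$$

For $Y\succ0$, the matrices $X=TYT$ and $S=\nu T^{-1}Y^{-1}T^{-1}$ are positive definite and satisfy $XS=\nu I$. They satisfy (3) if and only if $(\mathrm{Id}-\Pi)Y=\beta$ and $\Pi(Y^{-1})=\gamma$. These two equations lie in complementary subspaces, so together they are equivalent to

$$(\mathrm{Id}-\Pi(t))Y+\Pi(t)(Y^{-1})=\beta(t)+\gamma(t).\tag{9}$$

The numbers $\rho a_i$ are integers, so $\Pi$, $\beta$ and $\gamma$ are rational functions of $t$. The projector $\Pi$ is bounded. For $t>0$ the matrix $Y=T^{-1}X(\nu)T^{-1}$ solves (9), and it tends to $M\succ0$. Hence $\beta$ and $\gamma$ are bounded as $t\downarrow0$. All three functions are therefore analytic at $0$, the operator $\Pi(0)$ is an orthogonal projector, and $(M,0)$ solves (9).

The derivative of the left side of (9) with respect to $Y$, at $(M,0)$, is

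$$\Delta\mapsto(\mathrm{Id}-\Pi(0))\Delta-\Pi(0)(M^{-1}\Delta M^{-1}).$$

If this vanishes, then both terms vanish. So $\Delta$ lies in the range of $\Pi(0)$, and $M^{-1}\Delta M^{-1}$ is orthogonal to that range. This gives $\|M^{-1/2}\Delta M^{-1/2}\|^2=0$, whence $\Delta=0$. The analytic implicit function theorem yields a locally unique analytic solution $Y(t)\succ0$ near $t=0$. This proves (8).

Since $0\le a_i\le1$, the matrices

$$TY(t)T\qquad\text{and}\qquad(t^\rho T^{-1})\,Y(t)^{-1}\,(t^\rho T^{-1})$$

are analytic at $0$. For small $t\ne0$ of either sign they are positive definite, satisfy (3), and have product $t^{2\rho}I$. By uniqueness of the center they equal $X(t^{2\rho})$ and $S(t^{2\rho})$. Thus they are even functions of $t$, and hence analytic functions of $u=t^2$. □

The proof also describes the limit point. By (9), the matrix $M$ is the unique minimizer of

$$\gamma(0)\bullet Y-\log\det Y\qquad\text{subject to}\qquad(\mathrm{Id}-\Pi(0))Y=\beta(0),\quad Y\succ0.$$

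In the basis $G$, the nonzero part of $X(0)$ is the block of $M$ with $a_i=a_j=0$. The nonzero part of $S(0)$ is the block of $M^{-1}$ with $a_i=a_j=1$. So the limit is read off from a center of a limiting SDO problem of the same order $n$.

### 5.3 Problems with prescribed exponents

Let $a_1,\dots,a_n$ be any real numbers, with set of values $E$, and let $H=\frac12\operatorname{diag}(a_i)$. For each $c\in E$ choose one index $i$ with $a_i=c$ and call it *leading*. Let $\mathbf e_c$ be the corresponding unit vector.

For a function $h$ on $\{(c+f)/2:c,f\in E\}$, define the generalized Hankel matrix $Z(h)\in\mathbf S^n$ by

$$Z(h)_{ij}=\begin{cases}h_{(a_i+a_j)/2}&\text{if }i=j\text{ or both indices are leading},\\0&\text{otherwise.}\end{cases}$$

The map $Z$ is linear and injective. It has the scaling property

$$Z\big((s^ch_c)_c\big)=s^HZ(h)s^H.\tag{10}$$

**Lemma 5.4** *In the situation of Lemma 3.1, suppose that $B$ and all the points $f',f''$ $(f\in J)$ lie in $E$. Then for each $c\in J$ there is a matrix $W_c\succeq0$ such that*

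$$W_c\bullet Z(h)=\frac1d\sum_{e\in B}\pi_{ce}h_e-h_c\qquad\text{for all }h.$$

*Proof* Take $W_c=\sum_{f\in J}w_{cf}(\mathbf e_{f'}-\mathbf e_{f''})(\mathbf e_{f'}-\mathbf e_{f''})^T$ and use (4). □

This is the sum-of-squares certificate for the arithmetic-geometric mean inequality that underlies [18].

**Lemma 5.5** *If $E$ is as in Lemma 5.1, then $a_1,\dots,a_n$ are the exponents of a strictly feasible pair of order $n$.*

*Proof* For $E=\{0\}$ take $C=0$ and the constraint $\mathbf{Tr}X=1$. For $E=\{1\}$ take $C=I$ and the constraint $X_{12}=0$. Otherwise let $(P)$ be the problem

$$\min\{h_1:\ X=Z(h)\succeq0,\ h_0=1\}.$$

The choice $h_c=\int_0^1x^c\,dx$ is strictly feasible. Indeed, the leading block is then the Gram matrix of the independent functions $x^{c/2}$, $c\in E$, and the remaining diagonal entries are positive.

Lemma 5.4, with $B=\{0,1\}$, gives $h_c\le(1-c)h_0+ch_1$ for $c\in E$ whenever $Z(h)\succeq0$. So $\mathbf{Tr}Z(h)\le n(1+h_1)$ on the feasible set. It follows that $h_1/\mu-\log\det Z(h)$ attains its minimum for every $\mu>0$. The optimality conditions show that $(D)$ is strictly feasible and that the minimizer is the primal $\mu$-center $X_\mu$.

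By (10), the substitution $h_c=\mu^ch'_c$ preserves the constraints and turns this function into $h'_1-\log\det Z(h')$ plus a constant. Hence $X_\mu=\mu^HX_1\mu^H$, and the exponents are $a_1,\dots,a_n$. □

### 5.4 The first main result

**Theorem 5.6** *Let $n\ge2$ and $\mathcal F^*\ne\emptyset$. There are rational numbers $0\le a_1\le\dots\le a_n\le1$, independent of the starting point, such that*

$$\lambda_i(X(\nu))\asymp\nu^{a_i},\qquad\lambda_{n+1-i}(S(\nu))\asymp\nu^{1-a_i}.$$

*Let $\rho$ be their least common denominator.*

*(a) The path has the form (8), with $G$ constant and nonsingular, $Y$ analytic at $0$ and $Y(0)\succ0$.*

*(b) For a positive integer $r$, the curve $(X,y,S)(u^r)$ extends analytically to $u=0$ if and only if $\rho$ divides $r$.*

*(c) A nondecreasing list of $n$ numbers is the list of exponents of some pair if and only if its set of values is $\{0\}$, or $\{1\}$, or a mediated set with endpoints $0$ and $1$.*

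*(d) One has $\rho\le2^{\min\{k,\,m,\,n-2\}}$, where $k=n-\operatorname{rank}X(0)-\operatorname{rank}S(0)$. The values of $\rho$ that occur in order $n$ are exactly $1,2,\dots,2^{n-2}$.*

*(e) The distance from the path to its limit is $O(\nu^{1/\rho})$, and hence $O(\nu^{2^{2-n}})$. For every $n$ there is a pair for which the latter order is exact.*

*The examples in (c), (d) and (e) can be chosen strictly feasible.*

*Proof* The opening statement and (a) follow from Lemmas 4.1 and 5.1–5.3. Part (c) follows from Lemmas 5.1 and 5.5.

For (b), note that $y(\nu)$ is an affine function of $S(\nu)$ and $\nu$. So Lemma 5.3 gives analyticity when $\rho$ divides $r$. Conversely, the $i$th diagonal entry of $G^{-1}X(u^r)G^{-T}$ has order $u^{ra_i}$. If it is analytic, then $ra_i$ is an integer.

For (d), let $l$ be the number of points of $E$ in $(0,1)$. If $l=0$, then $\rho=1$. Otherwise $0,1\in E$, so $l\le n-2$, and Lemma 3.1 gives $\rho\le2^l$. Clearly $l\le k$.

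The diagonal entries of $G^TS(\nu)G$ have orders $\nu^{1-a_i}$. They lie in the span of the functions $1,\nu,y_1(\nu),\dots,y_m(\nu)$. Functions of distinct orders are independent, so $l+2\le m+2$. This proves the bound.

Now let $2\le q\le2^{n-2}$ and $j=\lceil\log_2q\rceil$. Lemma 3.2 provides a mediated set with endpoints $0,1$ that contains $1/q$ and has at most $j\le n-2$ interior points. Its least common denominator is a multiple of $q$ and is at most $2^j<2q$. So it equals $q$. Repeat exponents to obtain a list of length $n$, and apply (c). The value $1$ arises from $E=\{0,1\}$.

The upper bound in (e) follows from (b) and (d). For the list $0,2^{2-n},2^{3-n},\dots,1$ the limit $X(0)$ has rank one. Hence $\|X(\nu)-X(0)\|\ge\lambda_2(X(\nu))\asymp\nu^{2^{2-n}}$. □

The case $\rho=1$ is that of strict complementarity. If strict complementarity fails by one dimension, the remaining exponent must be $\frac12$. If it fails by two dimensions, the two remaining exponents are $(\frac12,\frac12)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$ or $(\frac13,\frac23)$.

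## 6 An analysis of the path when $\mathcal F^*$ is empty

Let $\zeta(\varepsilon)$ be the infimum of $\lambda_1(X+S)$ over all $\varepsilon$-solutions.

### 6.1 The growth exponent

**Lemma 6.1** *Let $\alpha>0$, $c>0$ and $U,V\in\mathbf S^n$. Suppose that for small $\eta>0$ there are $X_\eta,S_\eta\succeq0$ with shift $(\eta U,\eta V)$ such that*

$$X_\eta\bullet S_\eta=O(\eta),\qquad\|X_\eta\|+\|S_\eta\|=O(\eta^{-\alpha}),\qquad X_\eta\bullet V+U\bullet S_\eta\ge c\,\eta^{-\alpha}.$$

*Then $\zeta(\varepsilon)\asymp\varepsilon^{-\alpha}$.*

*Proof* The given pairs are $O(\eta)$-solutions, which proves the upper bound.

Let $(X,S)$ be any $\varepsilon$-solution, and let $\eta\ge\varepsilon$ be small. Apply (2) with $(X',S')=(X_\eta,S_\eta)$. Its left side is nonnegative. Moving the term $\eta(X_\eta\bullet V+U\bullet S_\eta)$ to the left gives

$$c\,\eta^{1-\alpha}\le K\big(\eta+\eta(\|X\|+\|S\|)+\varepsilon\,\eta^{-\alpha}\big),$$

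where $K$ is independent of $X,S,\varepsilon,\eta$. With $\eta=\max\{1,2K/c\}\,\varepsilon$ we obtain $\|X\|+\|S\|\ge\frac c{2K}\eta^{-\alpha}-1$. □

For the rest of Sections 6.1 and 6.2, assume that the pair is asymptotically feasible and that $\mathcal F^*=\emptyset$.

For $\eta,\mu>0$ there is a unique positive definite pair with shift $(\eta I,\eta I)$ and $XS=\mu I$. We call it the $(\eta,\mu)$-center and write $R(\eta,\mu)=\mathbf{Tr}(X+S)$. The point $(X(\nu),S(\nu))/(1-\nu)$ is the center with $\eta=\nu/(1-\nu)$ and $\mu=\eta(1+\eta)$.

Put $R_0(\eta)=R(\eta,\eta(1+\eta))$. This function tends to infinity as $\eta\downarrow0$, because an accumulation point of the path would give a point of $\mathcal F^*$. Hence

$$R_0(\eta)=(r_0+o(1))\,\eta^{-\alpha}$$

for some $r_0>0$ and some rational $\alpha>0$. Lemma 6.1, with $U=V=I$, gives $\zeta(\varepsilon)\asymp\varepsilon^{-\alpha}$. In particular $\alpha$ does not depend on the starting point. We call it the *growth exponent*.

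For two centers, (2) becomes

$$X\bullet S'+X'\bullet S=n(\mu+\mu')+(\eta'-\eta)(R-R')+n(\eta'-\eta)^2.\tag{11}$$

Take $\mu'=\eta'(1+\eta')$, first with $\eta'=2\eta$ and then with $\eta'=\eta/2$. Since the left side is nonnegative, we obtain, uniformly in $\mu$,

$$R_0(2\eta)-\frac{n\mu}\eta-O(1)\ \le\ R(\eta,\mu)\ \le\ R_0(\eta/2)+\frac{2n\mu}\eta+O(1).\tag{12}$$

### 6.2 Restrictions on the growth exponent

We do not apply Lemma 4.1 to the path itself. Instead we use centers with a larger barrier parameter.

**Lemma 6.2** *At least one of the numbers $2\min\{\alpha,1/\alpha\}$ and $2/(1+\alpha)$ is a fraction with denominator at most $2^{n-2}$.*

*Proof* We may assume $\alpha\ne1$. Choose $\kappa>0$ with $2^{-\alpha}r_0/\kappa>2n$, and put $\mu(\eta)=\kappa\eta^{1-\alpha}$. Let $(\hat X(\eta),\hat S(\eta))$ be the $(\eta,\mu(\eta))$-center. This curve is semialgebraic. By (12), the limits

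$$r_X=\lim_{\eta\downarrow0}\frac{\eta\,\mathbf{Tr}\hat X(\eta)}{\mu(\eta)},\qquad r_S=\lim_{\eta\downarrow0}\frac{\eta\,\mathbf{Tr}\hat S(\eta)}{\mu(\eta)}$$

are finite, and $r:=r_X+r_S>n$.

Apply (11) to the points of this curve at $\eta$ and $\eta'=s\eta$, and divide by $\mu(\eta)$. The right side remains bounded, so $\hat X$ satisfies the hypothesis of Lemma 4.1. Let $E$ and $\phi$ now refer to $\hat X$. In the limit we obtain

$$\phi(s)+s^{1-\alpha}\phi(1/s)=n(1+s^{1-\alpha})+r(s-1)(1-s^{-\alpha}).$$

Comparing constant terms gives $\phi_0+\phi_{1-\alpha}=n-r<0$. Interchanging the roles of $(X,\bar X,\mathcal L)$ and $(S,\bar S,\mathcal L^\perp)$ preserves $\alpha$ and replaces $\phi(s)$ by $s^{1-\alpha}\phi(1/s)$. So we may assume that $\phi_0<0$.

Next we find the powers that occur in $\phi$. Apply (1) to $\hat X(s\eta)\bullet\hat S(\eta)$ and to $\hat X(\eta)\bullet\hat S(\eta)$, and subtract. The result is

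$$
\begin{aligned}
\hat X(s\eta)\bullet\hat S(\eta)-n\mu(\eta)={}&\big(\hat X(s\eta)-\hat X(\eta)\big)\bullet\bar S+\eta\,\mathbf{Tr}\big(\hat X(s\eta)-\hat X(\eta)\big)\\
&+(s-1)\,\eta\,\mathbf{Tr}\big(\hat S(\eta)-\bar S-\eta I\big).
\end{aligned}
$$

After division by $\mu(\eta)$, the left side tends to $\phi(s)-n$. The last two terms tend to $r_X(s^{-\alpha}-1)$ and $r_S(s-1)$. So the first term on the right also has a finite limit.

Let $\sum_cu_c\eta^c$ be the Puiseux series of $\hat X(\eta)\bullet\bar S$. That first term is $\sum_cu_c(s^c-1)\eta^c$, so its limit after division must be $u_{1-\alpha}(s^{1-\alpha}-1)/\kappa$. Therefore

$$\phi_c=0\qquad\text{for }c\notin\{-\alpha,\,0,\,1-\alpha,\,1\}.$$

Put $B=E\cap\{-\alpha,1-\alpha,1\}$ and $J=(E\setminus B)\cup\{0\}$. By Lemma 4.2, every point of $J$ is the midpoint of two distinct points of $E$. So the endpoints of $E$ belong to $B$ and have opposite signs. We distinguish two cases.

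Suppose that $|B|=3$ or $0\in E$. Then $|J|\le n-2$. Lemma 3.1, with $c=0$, gives nonnegative integers $\pi_1,\pi_2,\pi_3$, with positive sum at most $2^{n-2}$, such that

$$-\alpha\pi_1+(1-\alpha)\pi_2+\pi_3=0.$$

Thus $\alpha=(\pi_2+\pi_3)/(\pi_1+\pi_2)$, and both $\alpha$ and $1/\alpha$ have denominator at most $2^{n-2}$.

Otherwise $B=\{e_-,e_+\}$ with $e_-<0<e_+$, and $E$ is mediated with these endpoints. Map $E$ affinely into $[0,1]$, sending $e_-$ to $0$ and $e_+$ to $1$. The image has a common denominator that is at most $2^{n-2}$. The origin is mapped to $\theta=-e_-/(e_+-e_-)$, which is the midpoint of two points of the image. So $2\theta$ has denominator at most $2^{n-2}$. The three possibilities are

$$
\begin{array}{c|c|c}
(e_-,e_+)&\text{range of }\alpha&\theta\\\hline
(-\alpha,\,1-\alpha)&\alpha<1&\alpha\\
(1-\alpha,\,1)&\alpha>1&1-1/\alpha\\
(-\alpha,\,1)&\alpha>0&1-1/(1+\alpha)
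\end{array}\tag{13}
$$

Each of them gives the assertion. □

### 6.3 Problems with a prescribed growth exponent

**Lemma 6.3** *Every $\alpha>0$ that satisfies the conclusion of Lemma 6.2 is the growth exponent of an asymptotically feasible pair of order $n$ with $\mathcal F^*=\emptyset$.*

*Proof* Choose a row of (13) in which $2\theta$ has denominator at most $2^{n-2}$. For $\alpha=1$ choose the last row.

There is a mediated set with endpoints $0,1$ and at most $n$ points such that $\theta$ is the midpoint of two distinct points of the set. For $\theta=\frac12$ take $\{0,1\}$. For $\theta<\frac12$ apply Lemma 3.2 to $2\theta$, and for $\theta>\frac12$ apply it to $2\theta-1$.

Map this set affinely onto a set $E$ with endpoints $B=\{e_-,e_+\}$, so that $\theta$ goes to $0$. Form $H$ and $Z(h)$ for a list of length $n$ with set of values $E$. Lemma 5.4, with $J=(E\setminus B)\cup\{0\}$, gives a matrix $W\succeq0$ such that

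$$W\bullet Z(h)=\omega_{-\alpha}h_{-\alpha}+\omega_{1-\alpha}h_{1-\alpha}+\omega_1h_1-h_0.$$

Here the two coefficients indexed by $B$ are positive and have sum one. The third is zero, and terms containing it are omitted throughout. Let $(P)$ be the problem

$$\min\{\omega_{1-\alpha}h_{1-\alpha}:\ X=Z(h)\succeq0,\ h_0=1,\ \text{and }h_1=0\text{ if }1\in B\}.$$

Put

$$X_\eta=Z\big((\eta^c)_c\big),\qquad S_\eta=\eta^{1-\alpha}\,\eta^{-H}W\eta^{-H}.$$

Both matrices are positive semidefinite. Since $E\subset[-\alpha,1]$, both are $O(\eta^{-\alpha})$. By (10),

$$S_\eta\bullet Z(h)=\omega_{-\alpha}\,\eta\,h_{-\alpha}+\omega_{1-\alpha}h_{1-\alpha}+\omega_1\eta^{-\alpha}h_1-\eta^{1-\alpha}h_0.\tag{14}$$

In particular $X_\eta\bullet S_\eta=0$.

Choose $V$ with $V\bullet Z(h)=\omega_{-\alpha}h_{-\alpha}$ for all $h$. If $1\in B$, let $U=Z(h)$ with $h_1=1$ and all other values zero. If $1\notin B$, let $U=0$. The last two terms of (14) vanish on $\mathcal L$, so $(X_\eta,S_\eta)$ has shift $(\eta U,\eta V)$. Moreover,

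$$X_\eta\bullet V+U\bullet S_\eta=(\omega_{-\alpha}+\omega_1)\,\eta^{-\alpha},$$

and the coefficient is positive. Lemma 6.1 gives $\zeta(\varepsilon)\asymp\varepsilon^{-\alpha}$. This also shows that the pair is asymptotically feasible and that $\mathcal F^*$ is empty. □

### 6.4 The second main result and complexity

Section 6.1 and Lemmas 6.2 and 6.3 together prove the following theorem.

**Theorem 6.4** *Let $n\ge2$. Suppose that neither $(P)$ nor $(D)$ is strongly infeasible and that $\mathcal F^*=\emptyset$. Then there is a rational $\alpha>0$, independent of the starting point, such that*

$$\mathbf{Tr}\big(X(\nu)+S(\nu)\big)\asymp\nu^{-\alpha},\qquad\zeta(\varepsilon)\asymp\varepsilon^{-\alpha}.$$

*A number $\alpha>0$ occurs for such a pair of order $n$ if and only if at least one of*

$$2\min\{\alpha,1/\alpha\}\qquad\text{and}\qquad\frac2{1+\alpha}$$

*is a fraction with denominator at most $2^{n-2}$. In particular $2^{1-n}\le\alpha\le2^{n-1}$, and both bounds are attained.*

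For $n=2$ the possible values are $\frac12$, $1$ and $2$.

We now return to the choice of $\zeta$. Theorem 5.17 of [13] states that if $X^*+S^*\preceq\zeta I$ for some point of $\mathcal F^*$, then the full-Newton step algorithm started at $(\zeta I,0,\zeta I)$ finds an $\varepsilon$-solution within

$$20n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}\varepsilon$$

iterations. Here $r_b^0$ and $R_c^0$ are the initial residuals.

**Corollary 6.5** *Under the hypotheses of Theorem 6.4 there are constants $c,K>0$, depending on the data, with the following property for small $\varepsilon$. Replace $b_i$ by $b_i+c\varepsilon\,\mathbf{Tr}A_i$ and $C$ by $C+c\varepsilon I$. Run the algorithm of [13] with $\zeta=K\varepsilon^{-\alpha}$ and accuracy $\varepsilon/2$. Then it returns an $\varepsilon$-solution of the original pair within*

$$20n(2\alpha+1)\log\frac1\varepsilon+O(1)$$

*iterations.*

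*Proof* Take $X^0=S^0=I$ and $\eta=c\varepsilon$ in Section 6.1, and let $\mu\downarrow0$ in (12). This shows that the shifted pair has an optimal solution with zero gap and trace $O(\varepsilon^{-\alpha})$. So the quoted theorem applies for a suitable $K$, and the initial residuals are $O(\zeta)$. For sufficiently small $c$, the shift changes each residual by at most $\varepsilon/2$. □

By Theorem 6.4, no $\varepsilon$-solution has a smaller order of magnitude than this $\zeta$.

## 7 Concluding remarks

One combinatorial rule governs both the convergence and the divergence of the infeasible central path. Apart from a few values fixed by the perturbation, each exponent is the midpoint of two others. This rule gives the exact ramification indices and the exact worst-case convergence order when an optimal pair with zero gap exists. When none exists and neither problem is strongly infeasible, it gives the exact growth exponents.

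Our results concern exponents only. We have not bounded the constants, or the value of $\nu$ below which the asymptotic behavior sets in. So Corollary 6.5 is not a finite test for the emptiness of $\mathcal F^*$.

Two further questions remain. When $\mathcal F^*$ is empty we have determined the size of the path, but not the orders of its individual eigenvalues, because the normal form was applied to an auxiliary curve. Also, we have treated the equation $XS=\mu I$ only. Lemma 5.2 transfers the eigenvalue exponents to weighted paths that are bounded and stay in a wide neighborhood. The symmetry argument of Lemma 5.3 need not carry over to them, so their ramification indices require a separate analysis.
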